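# Accumulation and Reversal of the Bias in Online Parameter Inference for State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-window SMC² algorithm of Zhou and Jasra smooths the parameter posterior with a kernel of bandwidth $h$ after each block of data. It is aimed at models whose posterior need not concentrate at a point. We determine where its output goes when the likelihood has a ridge $M$ of equivalent parameters, allowing the model to be misspecified. With infinitely many particles and small $h$, the output concentrates on the points of $M$ that minimize $\frac12\operatorname{tr}J^{1/2}-\frac14\operatorname{tr}(J^{-1/2}V)$. Here $J$ is the curvature of the log-likelihood and $V$ is the long-run variance of the score. If $V=\kappa J$, these are the flattest points of the ridge when $\kappa<2$ and the sharpest when $\kappa>2$. The same functional gives the first-order predictive loss. The bias builds up over order $1/h$ blocks, with an explicit limit law. If the minimizers form a null subset of $M$, the long-run bias in total variation tends to its largest possible value as $h\to0$.

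## 1 Introduction

A state-space model with static parameter $\theta$ assigns to hidden states $x_{0:n}$ and observations $y_{1:n}$ the density
$$
\nu_\theta(x_0)\prod_{k=1}^n f_\theta(x_k|x_{k-1})\,g_\theta(y_k|x_k).
$$
The SMC² algorithm [6] approximates the posterior sequentially, at a cost per step that grows with $n$. Zhou and Jasra [18] bound the cost by cutting the data into blocks of length $T$ and starting each block from a kernel density estimate of the current posterior. Their method is biased at any fixed bandwidth, and they argue that the bias does not accumulate. They also note that other schemes may be preferable when the posterior concentrates, so the case of most interest is the one where it does not.

The simplest such case is a likelihood ridge. The data cannot distinguish the points of the ridge, and the exact posterior stays spread along it. We ask whether the algorithm also stays spread, and if not, which points it chooses.

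We show that it chooses the minimizers of an explicit function, which does not involve the prior. This function has two terms. The first is the price of diffusing away from the ridge, and it favours flat points. The second is the reward for following the noise in the data, and it favours sharp points. For a correct model the second term cancels exactly half of the first. When the score is more than twice as variable as the curvature suggests, the second term wins and the choice is reversed. In our example the reversal occurs when a neglected autocorrelation passes $1/3$.

Section 2 describes the algorithm and earlier work. Section 3 states the results, whose proofs are in the appendix. Section 4 gives the example and Section 5 lists what remains open.

## 2 Algorithm

### 2.1 Notations

The state and observation spaces are Polish. The parameter space $\Theta$ is a flat torus of dimension $d$. This is a compact space on which convolution needs no boundary correction, and a parameter in an interval is covered by a link such as $\sin^2\theta$. The kernel $K_h$ is the wrapped normal density with covariance $h^2I_d$.

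We write $\mu(\varphi)=\int\varphi\,d\mu$ and $\|\mu-\mu'\|_{\rm tv}=\sup_E|\mu(E)-\mu'(E)|$. Derivatives and the Hölder norms $\|\cdot\|_{C^z}$ refer to $\theta$. Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line.

We take $\nu_\theta$ to be the invariant law of $f_\theta$ and write $p_\theta(y_{1:n})$ for the likelihood. When $X_0$ has another law $\chi$ we write $p^\chi_\theta$. The prior density is $\pi_0$, and $\pi_B$ is the exact posterior of $\theta$ after $B$ blocks.

### 2.2 Fixed-Window SMC²

The block length $T$ is fixed. At the start of block $b\ge2$ the algorithm holds $N$ pairs $(\theta^j,x^j)$. A new particle picks an index $j$, draws $\theta$ from $K_{h_b}(\cdot-\theta^j)$, and draws $N_x$ states from $f_\theta(\cdot|x^j)$. SMC² is then run on the block.

The displayed target in [18] repeats the kernel factor for each of the $N_x$ states. We count it once, which is the reading under which the perfect algorithm of [18] targets the posterior.

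As in the bias analysis of [18], we study the flow of targets with $N=\infty$. The inner likelihood estimates are unbiased and the MCMC moves preserve their targets, so this flow is the filter of the following model $Q$:

- $\vartheta_1\sim\pi_0$ and $X_0\sim\nu_{\vartheta_1}$;
- $\vartheta_b=\vartheta_{b-1}+h_b\varepsilon_b$ for $b\ge2$, with independent standard normal $\varepsilon_b$;
- block $b$ is generated with $f_{\vartheta_b}$ and $g_{\vartheta_b}$.

We take this as our definition. The *output* after $B$ blocks is
$$
\mu_B=Q(\vartheta_B\in\cdot\mid Y_{1:BT}).
$$
Let $q$ be the density of the observations under $Q$. Put $h_1=0$ and $H_B=\sum_{b\le B}h_b$.

### 2.3 Related Methods and Results

The model $Q$ is a self-organizing state-space model [13], and similar perturbations are used in nested particle filters [8]. For suitable vanishing bandwidths, its filter concentrates on the maximizers of the limiting log-likelihood. This is proved in [10] for independent data and in [4] for state-space models. Those results do not say which maximizers are chosen. The time-uniform perturbation bounds of [9] need a local minorization, which a static parameter lacks.

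Without noise, the preference for flat maxima and the term $\frac12\operatorname{tr}J^{1/2}$ are classical in semiclassical analysis [12, 15]. In selection–mutation models the effect is called survival of the flattest; see [14]. The matrices $J$ and $V$ are those of White [17], and Chesher [5] related their difference to random variation of the parameter.

To our knowledge, the selection rule for noisy data, its reversal, and the limit law of the bias are new. Our proofs use a summation by parts from robust filtering [7].

## 3 Theoretical Results

### 3.1 Assumptions

**(A1)** With respect to a reference probability measure on the state space, $\delta^{-1}\le f_\theta\le\delta$. For each $y$, $g_\theta(y|\cdot)$ is positive and bounded. The function $\lambda_\theta(x,x',y)=\log\{f_\theta(x'|x)g_\theta(y|x')\}$ is smooth in $\theta$, and each derivative of positive order is bounded uniformly in $(\theta,x,x',y)$. The prior density is continuous and positive.

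**(A2)** The data $(Y_k)_{k\in\mathbb Z}$ are stationary. For every event $E$ determined by $(Y_j)_{j\ge k}$, we have $|\mathbb P(E\mid Y_j,\,j\le0)-\mathbb P(E)|\le C\rho^k$ almost surely.

The data need not come from the model. By Lemma C.3, the limit
$$
l_k(\theta)=\lim_{j\to\infty}\log p_\theta(Y_k|Y_{-j:k-1})
$$
exists and is smooth. Define
$$
\ell(\theta)=\mathbb E[l_0(\theta)-l_0(0)],\qquad J=-\nabla^2\ell,\qquad V=\sum_{k\in\mathbb Z}\operatorname{Cov}(\nabla l_0,\nabla l_k).
$$

**(A3)** The set $M$ of maximizers of $\ell$ is a smooth compact submanifold of dimension $m<d$, and $J$ has rank $d-m$ on $M$. All points of $M$ give the same likelihood $p_\theta(y_{1:n})$, for every $n$ and $y_{1:n}$.

The kernel of $J(\theta)$ is then the tangent space of $M$. Inverses and determinants of matrices that vanish on the tangent space are taken on the normal space. For $\theta\in M$ set
$$
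\mathcal E(\theta)=\sqrt T\Big\{\tfrac12\operatorname{tr}J(\theta)^{1/2}-\tfrac14\operatorname{tr}\big(J(\theta)^{-1/2}V(\theta)\big)\Big\}.
$$
This function is continuous. Let $\mathcal E_*$ be its minimum and $M_*\subset M$ its set of minimizers.

### 3.2 Selection

Fix any $\theta_*\in M$. The excess predictive loss of the algorithm is
$$
\mathsf L_B=\mathbb E\log\frac{p_{\theta_*}(Y_{1:BT})}{q(Y_{1:BT})}.
$$
Call the bandwidths *$\eta$-slow* if $0<h_b\le\eta$ and $|h_{b+1}^{-1}-h_b^{-1}|\le\eta$ for all large $b$. This implies $H_B\to\infty$. The following result is proved in Appendix A.

**Theorem 3.1.** *Assume (A1-3). For every $\epsilon>0$ and every open $U\supset M_*$ there is an $\eta>0$ such that all $\eta$-slow bandwidths satisfy*
$$
\limsup_{B\to\infty}\Big|\frac{\mathsf L_B}{H_B}-\mathcal E_*\Big|\le\epsilon,
\qquad
\limsup_{B\to\infty}\frac1{H_B}\sum_{b\le B}h_b\,\mathbb E\mu_b(U^c)\le\epsilon.
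$$
*For a constant bandwidth $h$ no averaging is needed:*
$$
\lim_{h\to0}\lim_{B\to\infty}\mathbb E\mu_B(U^c)=0 .
$$

**Remark 3.1.** If $V=\kappa J$ on $M$, then
$$
\mathcal E=\tfrac14\sqrt T\,(2-\kappa)\operatorname{tr}J^{1/2}.
$$
For $\kappa<2$ the algorithm minimizes $\operatorname{tr}J^{1/2}$ over the ridge. This includes correct models, for which $\kappa=1$. For $\kappa>2$ it maximizes $\operatorname{tr}J^{1/2}$. In that case $\mathcal E_*<0$, so the algorithm also predicts better in the long run than every fixed parameter value.

**Remark 3.2.** The sequence $h_b=cb^{-\alpha}$ with $0<\alpha<1$ is $\eta$-slow for every $\eta$. Both upper limits in the theorem are then zero, so shrinking the bandwidth at such a rate does not prevent selection.

### 3.3 Bias

We now describe how the output leaves the posterior. For $\theta\in M$ put $A=A(\theta)=(TJ(\theta))^{1/2}$. Let $S_s(\theta)$, $s\ge0$, be the centred Gaussian field with independent increments in $s$ and
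$$
\operatorname{Cov}(S_s(\theta),S_s(\theta'))=sT\sum_{k\in\mathbb Z}\operatorname{Cov}(\nabla l_0(\theta),\nabla l_k(\theta')).
$$
It takes values in the normal space at $\theta$ (Lemma C.4). For $0\le s\le t$ define
$$
r_s=\int_s^t\frac{\cosh(A(t-s'))}{\cosh(A(t-s))}\,dS_{s'},\qquad \Pi_s=A\tanh(A(t-s)).
$$
Define two random functions on $M$ by
$$
w_t=\pi_0\det(A\sinh At)^{-1/2}\exp\Big\{\tfrac12r_0^\top\Pi_0^{-1}r_0+\tfrac12\int_0^t|r_s|^2ds\Big\},
$$
$$
w_t^0=\pi_0\det(tA^2)^{-1/2}\exp\Big\{\frac{|A^{-1}S_t|^2}{2t}\Big\}.
$$
The next two results are proved in Appendix B.

**Theorem 3.2.** *Assume (A1-3). Let the bandwidth be constant, with $h\to0$ and $Bh\to t\in(0,\infty)$. Then $(\mu_B,\pi_B)$ converges in distribution, for the weak topology, to the pair of probability measures on $M$ whose surface densities are proportional to $w_t$ and $w_t^0$. Moreover, in probability and uniformly on $M$,*
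$$
w_t/w_t^0\to1\quad(t\to0),\qquad t^{-1}\log w_t\to-\mathcal E\quad(t\to\infty).
$$

**Corollary 3.1.** *Assume (A1-3) and let the bandwidth be constant. If $M_*\ne M$, then $\varphi=\operatorname{dist}(\cdot,M_*)$ satisfies*
$$
\liminf_{h\to0}\liminf_{B\to\infty}\mathbb E[\pi_B(\varphi)-\mu_B(\varphi)]>0 .
$$
*If $M_*$ has surface measure zero in $M$, then*
$$
\lim_{h\to0}\liminf_{B\to\infty}\mathbb E\|\mu_B-\pi_B\|_{\rm tv}=1 .
$$

**Remark 3.3.** A smaller bandwidth therefore only postpones the bias. This does not contradict the inequality in [18, Theorem 3.2]. That bound is uniform in $B$, but it does not tend to zero with $h$, and the constants in its proof make it larger than $2\|\varphi\|_\infty$.

## 4 Example

### 4.1 Model

Fix $a\in(0,1)$ and let $p_i=\sin^2\theta_i$ for $i=1,2$. States and observations take values in $\{-1,1\}$. The model has independent states, with
$$
P_\theta(X_k=x)=\tfrac12(1+ap_1x),\qquad g_\theta(y|x)=\tfrac12(1+ap_2xy).
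$$
Thus $p_1$ measures the strength of the signal and $p_2$ the quality of the channel. Under the model the $Y_k$ are independent with mean $\beta=a^2p_1p_2$, so only the product $p_1p_2$ is identified.

Suppose the data are in fact a stationary two-state Markov chain with mean $\beta_*=a^2\varpi$, where $0<\varpi<1$, and lag-one autocorrelation $\gamma\in[0,1)$. The model is correct when $\gamma=0$. Assumptions (A1-2) hold.

### 4.2 Results

We have $M=\{p_1p_2=\varpi\}$. On $M$ the score is $(Y_k-\beta_*)\nabla\beta/(1-\beta_*^2)$, and so
$$
J=\frac{\nabla\beta\nabla\beta^\top}{1-\beta_*^2},\qquad V=\frac{1+\gamma}{1-\gamma}\,J,\qquad |\nabla\beta|^2=4a^4\varpi(p_1+p_2-2\varpi)>0 .
$$
Hence (A3) holds with $m=1$, and
$$
\mathcal E=\frac{\sqrt T}4\cdot\frac{1-3\gamma}{1-\gamma}\cdot\frac{|\nabla\beta|}{\sqrt{1-\beta_*^2}}.
$$
There are two regimes.

- If $\gamma<1/3$, the algorithm minimizes $p_1+p_2$ on the ridge. It reports $p_1=p_2=\sqrt\varpi$.
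- If $\gamma>1/3$, it maximizes $p_1+p_2$. It reports that one of $p_1,p_2$ equals $1$ and the other equals $\varpi$.

In both regimes $M_*$ is finite, so the total variation bias tends to $1$ in the sense of Corollary 3.1. The state estimate is affected too, because $E_\theta[X_k|Y_k=1]=a(p_1+p_2)/(1+\beta)$ takes one of its extreme values over $M$ on $M_*$.

## 5 Summary

On a likelihood ridge, repeated kernel smoothing replaces the posterior by a measure concentrated near the minimizers of $\mathcal E$. Misspecification can reverse which points are chosen.

Our results concern the flow with $N=\infty$, under strong mixing and on a nondegenerate ridge. They do not decide between points where $\mathcal E$ ties. In particular, they leave open the long-run distribution along $M$ when $\kappa=2$. Singular ridges, such as those of overfitted hidden Markov models, are also not covered.

## Appendix A: Proofs for Selection

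We group blocks into longer windows. Fix $t>0$. A *window* consists of $n$ consecutive blocks, relabelled $1,\dots,n$, with bandwidths $h_1,\dots,h_n$. By stationarity we may take its data to be $Y_{1:nT}$. Put
$$
\bar h=t/n,\qquad \tau_b=\bar h^{-1}\sum_{j\le b}h_j^2 .
$$
A sequence of windows is *regular* if $n\to\infty$, $\max_bh_b\le2\bar h$ and $\max_b|\tau_b-b\bar h|\to0$. We always take $n\ge t$.

In the appendix, $E_\theta$ denotes expectation with the data held fixed and $\vartheta_b=\theta+\sqrt{\bar h}\,W_{\tau_b}$, where $W$ is a standard Brownian motion. Let $p^\chi_\vartheta$ be the likelihood when block $b$ uses $\vartheta_b$, and set
$$
\Lambda=\log p^\chi_\vartheta(Y_{1:nT})-\sum_{k\le nT}l_k(\theta_*).
$$
By (A1), changing $\chi$ changes $e^\Lambda$ by a factor of at most $\delta^2$.

Fix $\theta^\circ\in M_*$ and define
$$
\phi(\theta)=\min_{\theta'\in M}\{\mathcal E(\theta')+\operatorname{dist}(\theta,\theta')\}.
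$$
This function is continuous and is at most $\mathcal E$ on $M$. It is at least $\mathcal E_*$ everywhere, with equality exactly on $M_*$. Taking $\chi$ to be the reference measure, put
$$
Z^+=\sup_\theta E_\theta\big[e^{\Lambda+t\phi(\vartheta_n)}\big],\qquad
Z^-=\inf_{\operatorname{dist}(\theta,\theta^\circ)\le2\sqrt{\bar h}}E_\theta\Big[e^\Lambda;\ \operatorname{dist}(\vartheta_n,\theta^\circ)\le\tfrac12\sqrt{\bar h}\Big].
$$

*Proof of Theorem 3.1.* Fix $\epsilon>0$. Choose $t$ large enough for Proposition A.1 and such that $2\log\delta\le\epsilon t$. For $\sigma\in[0,t)$ let
$$
b_j=\min\{b:H_b\ge\sigma+jt\}.
$$
Window $j$ consists of the blocks in $(b_{j-1},b_j]$. Choose $j_0$ so that the slowness conditions hold from $b_{j_0}$ on, for every $\sigma$.

For $j>j_0$ the bandwidths in window $j$ sum to $t+O(\eta)$. Slowness gives $|\log(h_{b+1}/h_b)|\le\eta\max(h_b,h_{b+1})$. Hence $h_b/\bar h\to1$ as $\eta\to0$, uniformly over $b_{j-1}\le b\le b_j$. Any sequence of such windows with $\eta\to0$ is therefore regular. By Proposition A.1, for small $\eta$ all of them satisfy
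$$
\mathbb E\log(\delta^2Z_j^+)\le3\epsilon t,\qquad \mathbb E\log(\delta^{-2}Z_j^-)\ge-(\mathcal E_*+3\epsilon)t. \tag{1}
$$

Let $Z_b=q(Y_{1:bT})\exp\{-\sum_{k\le bT}l_k(\theta_*)\}$. By Lemma C.3, $\mathsf L_b=-\mathbb E\log Z_b+O(1)$. Conditioning on the parameter and the state at the start of window $j$ gives
$$
Z_{b_j}\,\mu_{b_j}(e^{t\phi})\le Z_{b_{j-1}}\,\delta^2Z_j^+ . \tag{2}
$$
For a lower bound, keep only the paths with $\operatorname{dist}(\vartheta_{b_j},\theta^\circ)\le h_{b_j}^{1/2}$ for $j_0\le j\le i$. This gives
$$
Z_{b_i}\ge c\prod_{j=j_0+1}^i\delta^{-2}Z_j^- . \tag{3}
$$
Here $c>0$ can be taken deterministic and independent of $\sigma$. Indeed, $b_{j_0}$ takes finitely many values, and log-likelihood ratios over a bounded number of blocks are bounded. For the same reason $|\log Z_{b_{j_0}}|\le C$.

Take logarithms in (2), apply Jensen's inequality, and sum over $j$. With (1) and (3) this yields
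$$
t\sum_{j=j_0+1}^i\big(\mathbb E\mu_{b_j}(\phi)-3\epsilon\big)-C\ \le\ \mathsf L_{b_i}\ \le\ it(\mathcal E_*+3\epsilon)+C, \tag{4}
$$
where $C$ is independent of $i$ and $\sigma$.

Every large $B$ equals $b_i$ for the pair $(\sigma,i)$ with $\sigma+it=H_B$. Since $\phi\ge\mathcal E_*$, (4) shows that $\limsup_B|\mathsf L_B/H_B-\mathcal E_*|\le3\epsilon$.

The outer terms of (4) also give
$$
t\sum_{j:\,b_j\le B}\mathbb E\mu_{b_j}(\phi-\mathcal E_*)\le6\epsilon H_B+C .
$$
Average this over $\sigma$, using $\int_0^t\sum_j\mathbf 1\{b_j=b\}\,d\sigma=h_b$. We obtain
$$
\sum_{b\le B}h_b\,\mathbb E\mu_b(\phi-\mathcal E_*)\le6\epsilon H_B+C .
$$
Since $\phi-\mathcal E_*$ is bounded away from zero on $U^c$ and $\epsilon$ is arbitrary, the first two claims follow.

Now let $h$ be constant. The unnormalized kernel $L_b$ that carries $z=(\theta,x)$ across block $b$ satisfies $L_b(z,\cdot)\ge c_hL_b(z',\cdot)$ for all $z,z'$, with $c_h=\delta^{-2}\min K_h/\max K_h$. The forward smoothing kernels then satisfy Doeblin's condition with constant $c_h^2$. So two filters that share $j$ steps differ by at most $(1-c_h^2)^j$ in total variation.

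Compare $\mu_{B+j}$ with the output of the algorithm started afresh at block $j+1$. The latter has the law of $\mu_B$, so
$$
|\mathbb E\mu_{B+j}(U^c)-\mathbb E\mu_B(U^c)|\le(1-c_h^2)^{B-1}.
$$
Thus $\mathbb E\mu_B(U^c)$ converges. Its limit equals its Cesàro limit, which tends to zero with $h$ by the second claim. ∎

**Proposition A.1.** *For every $\epsilon>0$ and all sufficiently large $t$, every regular sequence of windows satisfies*
$$
\limsup_n\mathbb E\log Z^+\le\epsilon t,\qquad \liminf_n\mathbb E\log Z^-\ge-(\mathcal E_*+\epsilon)t .
$$

*Proof.* We use the notation of Appendix C. By Lemma C.4 and Skorokhod's representation, we may use a separate copy of the data for each $n$ so that $\Xi_n\to\Xi$ almost surely. Fix such an outcome.

Let $\theta_n$ attain $Z^+$ up to $1/n$. Along any subsequence where $\operatorname{dist}(\theta_n,M)/\sqrt{\bar h}\to\infty$, Lemma C.1(a) gives $Z^+\to0$. Along any subsequence where this ratio is bounded, Lemma C.1(c) applies to a further subsequence. Therefore
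$$
\limsup_n\log Z^+\le C_1+\sup_{\theta\in M,\,u}\{\log G(\theta,u)+t\mathcal E(\theta)\}.
$$
By (8), for $t\ge1$ the right side is at most
$$
C_1+C\sup_M|r_0|^2+\sup_M|\Gamma_t+t\mathcal E| .
$$
By Lemma C.2 this has expectation $o(t)$. Lemma C.1(a) also gives $\log Z^+\le C_t\Upsilon_n^2$, and this bound is uniformly integrable by Lemma C.4. Fatou's lemma proves the first claim.

For $Z^-$, the same subsequence argument gives
$$
\liminf_n\log Z^-\ge-C_1+\inf_{|u|\le2}\big\{\log G(\theta^\circ,u)+\log\tilde P_u(|v_t|\le\tfrac12)\big\},
$$
where $\tilde P_u$ is the tilted law in Lemma C.2. For $t\ge1$ the covariance of $v_t$ under $\tilde P_u$ has eigenvalues in $[c,t]$. Bounding the normal density from below on the ball, the right side is at least
$$
\Gamma_t(\theta^\circ)-\tfrac d2\log t-C\Big(1+|r_0|+\sup_{|u|\le2}|\bar v|^2\Big).
$$
By Lemma C.2 this has expectation $-t\mathcal E_*+o(t)$.

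Finally, the event in the definition of $Z^-$ has probability at least $c_t>0$. Jensen's inequality on that event and Lemma C.1(b) give $-\log Z^-\le C_t\Upsilon_n$. So Fatou's lemma applies again. ∎

## Appendix B: Proofs for Bias

*Proof of Theorem 3.2.* The first $n=B$ blocks form a regular sequence of windows. As above, assume $\Xi_n\to\Xi$ almost surely. Take $\chi=\nu_\theta$, so that the remainder in Lemma C.1 is
$$
R_0(\theta)=\log p_\theta(Y_{1:nT})-\sum_{k\le nT}l_k(\theta).
$$
It is uniformly Lipschitz by Lemma C.3, and constant on $M$ by (A3). For continuous $\varphi$, $\mu_B(\varphi)$ is proportional to
$$
\bar h^{-(d-m)/2}\int_\Theta\pi_0(\theta)\,e^{R_0(\theta)-R_0(\theta_*)}\,E_\theta\big[e^{\Lambda'}\varphi(\vartheta_n)\big]\,d\theta .
$$

By Lemma C.1(a), the part outside a fixed tubular neighbourhood of $M$ tends to zero. Inside it, write $\theta=\theta'+\sqrt{\bar h}\,u$, with $\theta'\in M$ and $u$ normal to $M$. Lemma C.1(c) gives the limit of the integrand, and Lemma C.1(a) dominates it. The integral therefore tends to
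$$
\int_M\varphi(\theta')\pi_0(\theta')\int G(\theta',u)\,du\,d\theta'.
$$
By (8) and a Gaussian integration, $\pi_0\int G\,du$ is a constant multiple of $w_t$.

For the exact posterior the path is constant, so $\Lambda'=\bar h^{-1/2}\Xi_n(t,\theta)-nTD(\theta)$. This is at most $\Upsilon_n|u|-ct|u|^2$ and tends to $u\cdot S_t-\frac t2|Au|^2$. The same argument gives $w_t^0$.

As $t\to0$, we have $\sup_{s\le t}\sup_M|S_s|=O_{\mathbb P}(t^{1/2})$. Formula (9) then gives $\sup_s|r_s|=O_{\mathbb P}(t^{1/2})$ and $r_0=S_t+O_{\mathbb P}(t^{5/2})$, uniformly on $M$. Both $\Pi_0$ and $A\sinh At$ equal $tA^2(1+O(t^2))$. Hence $\log(w_t/w_t^0)=O_{\mathbb P}(t^2)$.

As $t\to\infty$, we have $\log w_t=\Gamma_t+O_{\mathbb P}(1)$ uniformly on $M$, and Lemma C.2 gives the limit. ∎

*Proof of Corollary 3.1.* The exact posterior does not depend on $h$. Applying Theorem 3.2 with $h=1/B$ shows that $\mathbb E\pi_B$ converges weakly to a measure $\bar\pi$ with a positive surface density on $M$.

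If $M_*\neq M$, then $\bar\pi(\varphi)>0$, while $\mathbb E\mu_B(\varphi)$ vanishes in the iterated limit by Theorem 3.1.

If $M_*$ is null, choose an open $U\supset M_*$ with $\bar\pi(\overline U)<\epsilon$. Then $\limsup_B\mathbb E\pi_B(U)<\epsilon$, while $\mathbb E\mu_B(U)$ tends to $1$ in the iterated limit. ∎

## Appendix C: Technical Results

Put $D=\ell(\theta_*)-\ell$. By (A3) and compactness,
$$
c\operatorname{dist}(\theta,M)^2\le D(\theta)\le C\operatorname{dist}(\theta,M)^2. \tag{5}
$$
The function $\zeta_k=l_k-l_k(\theta_*)+D$ has mean zero and vanishes on $M$. For a window define
$$
\Xi_n(b\bar h,\theta)=\sqrt{\bar h}\sum_{k\le bT}\zeta_k(\theta),
$$
interpolated linearly on $[0,t]$. Let $\Upsilon_n=1+\sup_{s\le t}\|\Xi_n(s,\cdot)\|_{C^2}$.

Given a limit $\Xi$ of $\Xi_n$ and a point $\theta\in M$, write $S_s=\nabla\Xi(s,\theta)$ and $v=u+W$. Define
$$
\Lambda_\infty(\theta,u)=u\cdot S_t+\int_0^t(S_t-S_s)\cdot dW_s-\frac12\int_0^t|Av_s|^2ds .
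$$
The first two terms are $\int_0^tv\cdot dS$, integrated by parts. Let $G(\theta,u)$ be the expectation of $e^{\Lambda_\infty}$ over $W$.

**Lemma C.1.** *Fix $t$, a regular sequence of windows, and their data. For any initial law $\chi$ and starting point $\theta$, we can write $\Lambda=R_0(\theta)+\Lambda'$, where $R_0(\theta)$ does not depend on $W$ and $|R_0|\le C_1$. The constant $C_1$ depends only on the model. With $\xi=\operatorname{dist}(\theta,M)/\sqrt{\bar h}$, the following hold.*

*(a) $E_\theta e^{\Lambda'}\le\exp(C_t\Upsilon_n^2-c_t\xi^2)$.*

*(b) If $\xi\le2$, then $E_\theta|\Lambda'|\le C_t\Upsilon_n$.*

*(c) Suppose $\Xi_n\to\Xi$ in $C([0,t];C^2(\Theta))$. Let the starting points be $\theta_n'+\sqrt{\bar h}\,u_n$, with $\theta'_n\in M$, $\theta_n'\to\theta'$ and $u_n\to u$. Then $e^{\Lambda'}\to e^{\Lambda_\infty(\theta',u)}$ in $L^1$ with respect to $W$.*

*Proof.* Let $\chi_b$ be the filter of the state after block $b$ along the path $\vartheta$, with $\chi_0=\chi$. Holding $\chi_b$ fixed, define functions on $\Theta$ by
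$$
R_b(\cdot)=\log p_{\,\cdot}^{\chi_b}(Y_{bT+1:nT})-\sum_{k=bT+1}^{nT}l_k(\cdot),\qquad
F_b=R_b+\frac{\Xi_n(t,\cdot)-\Xi_n(b\bar h,\cdot)}{\sqrt{\bar h}} .
$$
They depend on the path only through $\vartheta_0,\dots,\vartheta_b$, and $F_n=0$. Lemma C.3 gives $\|R_b\|_{C^2}\le C_1$. Hence $\|F_b\|_{C^2}\le C\Upsilon_n\bar h^{-1/2}$.

By the chain rule for likelihoods, the conditional log-likelihood of block $b$ is
$$
\sum_{k=(b-1)T+1}^{bT}l_k(\vartheta_b)+R_{b-1}(\vartheta_b)-R_b(\vartheta_b).
$$
Its contribution to $\Lambda$ is therefore $F_{b-1}(\vartheta_b)-F_b(\vartheta_b)-TD(\vartheta_b)$. Summing by parts gives $\Lambda=R_0(\theta)+\Lambda'$, where
$$
\Lambda'=\frac{\Xi_n(t,\theta)}{\sqrt{\bar h}}+\mathcal I-T\sum_{b=1}^nD(\vartheta_b),\qquad
\mathcal I=\sum_{b=1}^n\{F_{b-1}(\vartheta_b)-F_{b-1}(\vartheta_{b-1})\}. \tag{6}
$$
The first term is at most $\Upsilon_n\xi$ in absolute value, because $\Xi_n$ vanishes on $M$.

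Given the past, the $b$-th term of $\mathcal I$ is a function of a standard normal vector with Lipschitz constant at most $C\Upsilon_n\bar h^{1/2}$. By Taylor's formula its conditional mean is at most $C\Upsilon_n\bar h^{3/2}$ in absolute value. Recall that an $L$-Lipschitz function $F$ of a standard normal vector satisfies $Ee^{F-EF}\le e^{L^2/2}$ and $\operatorname{Var}F\le L^2$. Applying this successively to the $n=t/\bar h$ terms gives
$$
E_\theta e^{2\mathcal I}\le e^{Ct\Upsilon_n^2},\qquad E_\theta|\mathcal I|\le C_t\Upsilon_n. \tag{7}
$$
Part (b) follows from (5), (6) and (7).

For (a), note that $\tau_n\le4t$. The event $\sup_{s\le4t}|W_s|>\xi/2$ has probability at most $Ce^{-c\xi^2/t}$. Off this event, (5) gives $T\sum_bD(\vartheta_b)\ge ct\xi^2$. By Cauchy–Schwarz and (7),
$$
E_\theta e^{\Lambda'}\le C\exp(\Upsilon_n\xi+Ct\Upsilon_n^2-c_t\xi^2).
$$
Young's inequality absorbs the term $\Upsilon_n\xi$.

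For (c), the first term of (6) tends to $u\cdot S_t$. By Taylor's formula at $\theta_n'$, the sum $T\sum_bD(\vartheta_b)$ tends to $\frac12\int_0^t|Av_s|^2ds$. Up to an error of order $\bar h^{1/2}$ in $L^1$,
$$
\mathcal I=\sum_b\sqrt{\bar h}\,\nabla F_{b-1}(\vartheta_{b-1})\cdot(W_{\tau_b}-W_{\tau_{b-1}}).
$$
This is the Itô integral of a bounded step process. The contribution of $R_{b-1}$ to the integrand is $O(\bar h^{1/2})$, and $\vartheta_b\to\theta'$ uniformly in $b$. So the integrand tends to $S_t-S_s$, and $\Lambda'\to\Lambda_\infty$ in probability. By (6) and (7), $e^{\Lambda'}$ is bounded in $L^2$, which gives convergence in $L^1$. ∎

**Lemma C.2.** *Put $\Gamma_t=\frac12\int_0^t|r_s|^2ds-\frac12\log\det\cosh(At)$. Then*
$$
\log G(\theta,u)=\Gamma_t+r_0\cdot u-\tfrac12u^\top\Pi_0u. \tag{8}
$$
*Under the law $\tilde P_u$ with density $e^{\Lambda_\infty}/G$, the endpoint $v_t$ is normal with mean*
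$$
\bar v=\cosh(At)^{-1}u+\int_0^t\cosh(A(t-s))^{-1}r_s\,ds
$$
*and covariance $\int_0^t\cosh(As)^{-2}ds$. When $\Xi$ is the Brownian motion of Lemma C.4, there is a $C$ independent of $s$ and $t$ such that*
$$
\mathbb E\sup_M|r_s|^2\le C,\qquad \mathbb E\sup_{|u|\le2}|\bar v|^2\le C .
$$
*Moreover, $\mathbb E\sup_M|\Gamma_t/t+\mathcal E|\to0$ as $t\to\infty$.*

*Proof.* Let $k_{s,s'}(A)=\cosh(A(t-s'))/\cosh(A(t-s))$. Integration by parts gives
$$
r_s=k_{s,t}(A)(S_t-S_s)-\int_s^t\partial_{s'}k_{s,s'}(A)\,(S_{s'}-S_s)\,ds', \tag{9}
$$
which defines $r$ for every continuous $S$.

For smooth $S$ we have $\dot r=\Pi r-\dot S$ and $\dot\Pi=\Pi^2-A^2$, with $r_t=0$ and $\Pi_t=0$. Itô's formula for $r_s\cdot v_s-\frac12v_s^\top\Pi_sv_s$ then gives
$$
\Lambda_\infty=\Gamma_t+r_0\cdot u-\tfrac12u^\top\Pi_0u+\int_0^t(r-\Pi v)\cdot dW-\tfrac12\int_0^t|r-\Pi v|^2ds .
$$
By approximation this holds for continuous $S$. The last two terms are the logarithm of the Girsanov density of the linear equation $dv=(r-\Pi v)\,ds+d\tilde W$. This proves (8), and solving the equation gives the law of $v_t$.

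Since $S$ is normal to $M$, the process $r$ is unchanged if we add the tangential projection to $A$. The resulting matrix is smooth on $M$ and has spectrum in an interval $[c,C]$. On that interval, $k_{s,s'}$, $\partial_{s'}k_{s,s'}$ and their Lipschitz constants are at most $Ce^{-c(s'-s)}$. A Lipschitz function of a symmetric matrix has the same Lipschitz constant in the Frobenius norm. Also,
$$
\mathbb E\|\Xi(s',\cdot)-\Xi(s,\cdot)\|_{C^2}^2\le C(s'-s).
$$
By (9), the supremum and the Lipschitz constant of $r_s$ on $M$ are thus bounded in $L^2$, uniformly in $s$ and $t$. This gives the first moment bound. The second follows because $\cosh(A(t-s))^{-1}$ decays exponentially on the normal space.

Fix $\theta\in M$ and use a basis of the normal space in which $A$ is diagonal, with entries $a_i$. As $t-s\to\infty$,
$$
\mathbb E|r_s|^2=\sum_iTV_{ii}\int_s^tk_{s,s'}(a_i)^2ds'\ \longrightarrow\ \sum_i\frac{TV_{ii}}{2a_i}=\frac{\sqrt T}2\operatorname{tr}(J^{-1/2}V).
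$$
The process $r$ is Gaussian with exponentially decaying covariances, so $\int_0^t|r_s|^2ds$ has variance $O(t)$. In addition, $t^{-1}\log\det\cosh(At)\to\operatorname{tr}A$ uniformly on $M$. Hence $\Gamma_t(\theta)/t\to-\mathcal E(\theta)$ in $L^1$.

The Lipschitz constant of $t^{-1}\int_0^t|r_s|^2ds$ on $M$ has bounded expectation. Passing to a finite net of $M$ makes the convergence uniform. ∎

The next lemma is of a known type; see [1, 16]. We include a short proof of the form we need.

**Lemma C.3.** *Assume (A1), and let $l_k^\chi(\theta)=\log p_\theta^\chi(Y_k|Y_{1:k-1})$. The limit $l_k$ exists. For each $z\ge1$ there are $C$ and $\rho$ such that, for all data and all $\chi$,*
$$
\|\nabla l_k\|_{C^z}\le C,\qquad \|l_k^\chi-l_k\|_{C^z}\le C\rho^k .
$$
*The second bound also holds with $\log p_\theta(Y_k|Y_{1:k-1})$ in place of $l_k^\chi$.*

*Proof.* Given the observations, the hidden process is a Markov chain whose forward and backward kernels satisfy Doeblin's condition with constant $\delta^{-2}$; see [3, Section 4.3]. In particular, the filter forgets $\chi$ geometrically. The predictive density is the integral, against the filter, of a function whose values differ by a factor of at most $\delta^2$. Therefore
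$$
|l_k^\chi-l_k^{\chi'}|\le C\rho^k. \tag{10}
$$
We will use the interpolation inequality
$$
\|F\|_{C^{z'}}\le C\|F\|_\infty^{1-z'/z}\|F\|_{C^z}^{z'/z},\qquad z'<z .
$$

Write $\lambda_j=\lambda_\theta(X_{j-1},X_j,Y_j)$, and let $\langle\cdot\rangle_k$ be the model expectation given $Y_{1:k}$. Let $\psi$ be a finite product of partial derivatives of the $\lambda_j$, at arbitrary positions $j\le k$. Then
$$
\nabla\langle\psi\rangle_k=\langle\nabla\psi\rangle_k+\sum_{i\le k}\big(\langle\psi\nabla\lambda_i\rangle_k-\langle\psi\rangle_k\langle\nabla\lambda_i\rangle_k\big).
$$
By the Doeblin condition, the $i$-th covariance decays geometrically in the distance from $i$ to the positions of $\psi$. So every $\langle\psi\rangle_k$ is bounded in $C^1$, uniformly in the positions, $k$, $\chi$ and the data.

Suppose all these expectations are bounded in $C^z$. Then so are the covariances. By interpolation they decay geometrically in $C^{z-1/2}$, so the expectations are bounded in $C^{z+1/2}$. By induction they are bounded in every $C^z$.

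Now
$$
\nabla l_k^\chi=\langle\nabla\lambda_k\rangle_k+\sum_{j<k}\big(\langle\nabla\lambda_j\rangle_k-\langle\nabla\lambda_j\rangle_{k-1}\big).
$$
The two conditional laws share their backward kernels, so the $j$-th term is $O(\rho^{k-j})$. By interpolation, $\nabla l_k^\chi$ is bounded in every $C^z$.

The same bounds hold when the chain starts at time $-j$. For each $\theta$, such a start only changes the law of $X_0$, so (10) applies. Interpolation upgrades (10) to every $C^z$. It follows that the sequence indexed by $j$ is Cauchy in $C^z$, and that its limit $l_k$ satisfies both bounds.

For the last claim, start at time $-j$, replace $g_\theta$ by $1$ at times up to $0$, and let $j\to\infty$. ∎

**Lemma C.4.** *Assume (A1-3). Then $\Xi_n$ converges in distribution in $C([0,t];C^2(\Theta))$ to a Brownian motion $\Xi$, and $\sup_n\mathbb E\Upsilon_n^4<\infty$. On $M$, the field $S=\nabla\Xi$ is normal to $M$ and has the covariance given in Section 3.3.*

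*Proof.* Let $\mathcal H$ be an $L^2$ Sobolev space on $\Theta$ that embeds in $C^2(\Theta)$. By Lemma C.3, $\zeta_k$ is bounded in $\mathcal H$ and is within $C\rho^k$ of a function of $Y_{\lceil k/2\rceil:k}$. By (A2),
$$
\|\mathbb E[\zeta_k\mid Y_j,\,j\le0]\|_{\mathcal H}\le C\rho^k .
$$

Following Gordin [11], put $\omega_k=\sum_{i>k}\mathbb E[\zeta_i\mid Y_j,\,j\le k]$, which is bounded in $\mathcal H$. Then $\zeta_k+\omega_k-\omega_{k-1}$ is a bounded, stationary, ergodic martingale difference sequence in $\mathcal H$. Its partial sums differ from those of $\zeta_k$ by a bounded amount.

In finite dimensions, the diffusively rescaled partial sums of such a sequence converge to a Brownian motion [2, Section 18]. Apply this to finite-dimensional projections of $\mathcal H$. Doob's inequality makes the remaining coordinates uniformly small, which gives convergence in $C([0,t];\mathcal H)$. Burkholder's inequality gives the fourth moment. The limiting covariance is $T$ times the long-run covariance of $\zeta_k$.

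Finally, each $\Xi_n$ vanishes on $M$, and hence so does $\Xi$. Its gradient on $M$ is therefore normal to $M$. ∎
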